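# Stabilization of Unstable Zero Dynamics by Optimal CLF-RL Policies: The Exact Discount Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reinforcement learning with control Lyapunov function rewards (CLF-RL) has a stability theory when the Lyapunov function controls the whole state. On an underactuated robot this function is built from tracking outputs, and the reward does not see the zero dynamics. This paper determines when optimal policies stabilize those hidden states as well. We treat discrete time nonlinear systems, time invariant or periodic, with a quadratic output CLF, a stabilizable linearization, a nondegenerate input-to-output map, and a finite penalty for leaving a compact set. With discount factor $\delta$, optimal policies are locally exponentially stabilizing if and only if two conditions hold: every zero-output motion that departs from the target leaves the set, and no per-sample growth rate of the linearized zero dynamics lies in $[1,1/\delta]$. In contrast, enforcing the CLF inequality requires every rate to be below one. The guarantee extends to small input penalties and, as a practical stability bound, to the mean of a near-optimal Gaussian policy with small noise. It applies to hybrid invariant walking gaits with phase-triggered inputs. Nonlocal results are proved for cascade systems with uniformly hyperbolic internal dynamics. For the linear inverted pendulum below the threshold, optimal policies fall from almost every state, whatever the finite penalty.

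## I. Introduction

Walking robots are underactuated. Model-based controllers drive selected outputs to a reference, and the remaining states then follow the zero dynamics [1]. A control Lyapunov function (CLF) on the outputs, enforced through a quadratic program (CLF-QP), stabilizes the gait when the hybrid zero dynamics are stable [2]. Natural choices of outputs can violate this requirement [3].

CLF-RL moves the output CLF and its decrease condition into the reward of a reinforcement learning (RL) problem, and has been demonstrated on humanoid hardware [4]. Olkin, Compton and Ames [5] proved that the optimal policy for the nominal CLF cost is exponentially stabilizing at every discount factor. Their CLF is positive definite in the full state, and in that setting a CLF-QP already stabilizes. They also report that in practice CLF-RL has stability properties beyond those of the CLF-QP, and they leave stochastic policies and hybrid orbits open.

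Other guarantees for discounted optimal control use positive definite costs, detectability or strict dissipativity, and give sufficient conditions on the discount factor [6]–[9]. Unstable zero dynamics are undetectable from an output cost. Cheap control theory handles them by imposing stability as a constraint [10], [11], and optimizing over stable policies is in general a different problem from optimizing over all policies [12]. Unstable zero dynamics are also known to lengthen the horizon needed in receding horizon control [13].

Two linear quadratic facts are closest to this work. First, the stabilizing cheap regulator reflects unstable zeros in the unit circle [10]. Rescaling by $\sqrt\delta$ turns a zero of modulus $\nu>\delta^{-1/2}$ into a pole of modulus $1/(\delta\nu)$, which predicts our threshold. Second, Grüne and Guglielmi [14] showed, without discounting, that bounded state constraints can substitute for detectability.

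Here we show that episode termination makes optimal CLF-RL policies perform this reflection for nonlinear systems, with the nonsmooth and nonconvex rewards used in practice and with no stability constraint. Under the assumptions of Section III, we give a necessary and sufficient condition for local exponential stability. It involves neither the reward weights nor the size of the termination penalty, and it needs no regularity of the optimal policy. We then treat small perturbations, the mean action and hybrid gaits, and finish with nonlocal results for hyperbolic cascades.

The proofs use an exchange argument. An unstable mode can be corrected $k$ samples earlier by an action that is $\nu^k$ times smaller, while discounting makes that action only $\delta^{-k}$ times more expensive. The same comparison of growth with impatience appears in Ramsey's theory of saving [15]. Solving unstable modes backward in time is the idea behind stable inversion [16].

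## II. Preliminaries

### A. Dynamics

Consider
$$x_{k+1}=F_k(x_k,u_k),\qquad x=(\eta,z)\in\mathbb R^n,\quad u\in\mathcal U\subset\mathbb R^m, \tag{1}$$
where $\eta$ is the output error and $z$ collects the internal states. All data are $N$-periodic in $k$, so the origin represents an equilibrium ($N=1$) or a periodic motion. The sets $\mathcal X\subset\mathbb R^n$ and $\mathcal U$ are compact neighborhoods of zero, and $\mathcal U$ is convex. Each $F_k$ is continuous on $\mathcal X\times\mathcal U$ and $C^1$ near $(0,0)$, with $F_k(0,0)=0$. Its $\eta$ component is $F_k^\eta$. The Lyapunov function is
$$V_k(x)=\eta^TP_k\eta,\qquad P_k\succ0 .$$

### B. Cost

The stage cost is
$$\ell_k(x,u)=\phi(V_k(x))+\psi\big([V_{k+1}(F_k(x,u))-(1-\lambda)V_k(x)]_+\big). \tag{2}$$
Here $\phi$ is $C^1$ with $\phi(0)=0$ and $\phi'>0$, and we set $\beta=\phi'(0)$. The function $\psi$ is nondecreasing and locally Lipschitz, with $\psi(s)=\rho s+o(s)$ at zero for some $\rho\ge0$. This covers the nominal cost of [5] as well as its exponential and clipped terms. The input penalty is added in Section III-B.

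An episode terminates at the first time $\tau\le\infty$ with $x_\tau\notin\mathcal X$. For $\delta\in(0,1)$ and $K\in(0,\infty)$, its cost is
$$\sum_{k<\tau}\delta^k\ell_k(x_k,u_k)+\delta^\tau K .$$
If the reward is $R_{\max}-\ell$ and termination only forfeits future reward, then $K=R_{\max}/(1-\delta)$.

Let $J_k^*$ be the optimal cost from time $k$, with $J_k^*=K$ outside $\mathcal X$, and put
$$Q_k(x,u)=\ell_k(x,u)+\delta J_{k+1}^*(F_k(x,u)).$$
Statements are written for initial time $0$ and apply to every initial phase. The letters $C,c$ denote positive constants that may change from line to line.

## III. Local Stability

### A. Nominal Formulation

**Assumption 1.** There are $\alpha\in(0,1]$ and $C^1$ feedbacks $\mu_k$ with $\mu_k(0)=0$ such that, near the origin,
$$V_{k+1}(F_k(x,\mu_k(x)))\le(1-\alpha)V_k(x). \tag{3}$$
The design rate satisfies $0<\lambda\le\alpha$.

**Assumption 2.** (i) For $u\in\mathcal U$, $F_k^\eta(0,u)=0$ only if $u=0$, and $\partial_uF_k^\eta(0,0)$ has full column rank. (ii) Some periodic linear feedback $u=\Gamma_kx$ exponentially stabilizes the linearization of (1).

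Part (i) is the discrete counterpart of an invertible decoupling matrix. The gains in (ii) need not be known.

Let $A_k$ be the Jacobian of $x\mapsto F_k(x,\mu_k(x))$ at zero, and let $B_k=\partial_uF_k(0,0)$. By (3), $V_{k+1}(A_kx)\le(1-\alpha)V_k(x)$. Thus $A_k$ preserves $\{\eta=0\}$, and its restriction $Z_k$ is the linearized zero dynamics. The *zero dynamics rates* are the numbers $\nu=|s|^{1/N}$, where $s$ is an eigenvalue of $Z_{N-1}\cdots Z_0$. Define
$$R_\delta=\max_\nu\,\min\Big\{\nu,\frac1{\delta\nu}\Big\},\qquad \bar R=\max\{R_\delta,\sqrt{1-\alpha}\},$$
with $1/0=\infty$, and $R_\delta=0$ if $z$ is absent. Then $R_\delta<1$ exactly when no rate lies in $[1,1/\delta]$.

**Definition 1.** The *falling condition* holds if the zero trajectory is the only trajectory $(x_k)_{k\in\mathbb Z}$ of (1) that stays in $\mathcal X$, has $\eta_k\equiv0$, and tends to zero as $k\to-\infty$.

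In words, a robot that drifts away from its target while tracking the outputs perfectly must eventually terminate.

**Theorem 1.** *Under Assumptions 1 and 2, the following are equivalent.*

*(a) There are $M>0$ and $q\in(0,1)$ such that, from every $x_0$ near the origin, some optimal trajectory satisfies*
$$|x_k|\le Mq^k|x_0|\qquad\forall k\ge0. \tag{4}$$

*(b) Optimal trajectories exist from every $x_0$ near the origin, and all of them satisfy (4) with common constants $M>0$ and $q\in(0,1)$.*

*(c) The falling condition holds and no zero dynamics rate lies in $[1,1/\delta]$.*

*When these hold, every $q\in(\bar R,1)$ is possible in (b), and no $q<R_\delta$ is possible in (a).*

A controller that enforces the CLF inequality follows the zero dynamics on $\{\eta=0\}$, so it cannot be exponentially stabilizing if any rate lies in $[1,\infty)$. Under the falling condition, CLF-RL shrinks this forbidden set to $[1,1/\delta]$.

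The proof uses five lemmas. To obtain robustness at the same time, we allow *$\varepsilon$-perturbations* of the plant. These are periodic maps $\tilde F_k$ with
$$|\tilde F_k(x,u)-F_k(x,u)|\le\varepsilon(|x|+|u|)\quad\text{on }\mathcal X\times\mathcal U.$$
For a perturbed plant, $\ell$, $J^*$ and $Q$ are computed with $\tilde F$.

**Lemma 1.** *There are $r_0,C>0$ such that, for all small $\varepsilon\ge0$, every $\varepsilon$-perturbation, $|x|\le r_0$ and $u\in\mathcal U$,*
$$J_k^*(x)\le C|x|^2,\qquad |u-\mu_k(x)|\le C\big(Q_k(x,u)^{1/2}+\varepsilon|x|\big).$$

*Proof.* In suitable periodic norms, the feedback $\Gamma_kx$ contracts the state near zero, uniformly over small perturbations. Its stage cost is $O(|x|^2)$, which gives the first bound.

For small $x$ and all $u\in\mathcal U$ we have
$$|u-\mu_k(x)|\le C\big(|\eta|+|F_k^\eta(x,u)|\big). \tag{5}$$
Indeed, for small $u$ the rank condition gives $|F_k^\eta(x,u)-F_k^\eta(x,\mu_k(x))|\ge c|u-\mu_k(x)|$, while (3) gives $|F_k^\eta(x,\mu_k(x))|\le C|\eta|$. For the remaining $u$, Assumption 2(i) and compactness give $|F_k^\eta(x,u)|\ge c$.

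On bounded sets $J_k^*(x)\ge c|\eta|^2$, because $J_k^*\ge\phi(V_k)$ on $\mathcal X$ and $J_k^*=K$ elsewhere. Hence $|\eta|^2+|\tilde F_k^\eta(x,u)|^2\le CQ_k(x,u)$. Insert this in (5). The perturbation contributes at most $C\varepsilon(|x|+|u-\mu_k(x)|)$, and the last term is absorbed on the left. ∎

Next we introduce the limiting problem at small scales. In the input $v=u-\mu_k(x)$, it is
$$x_{k+1}=A_kx_k+B_kv_k,\qquad \ell_k^0=\beta V_k(x_k)+\rho[V_{k+1}(x_{k+1})-(1-\lambda)V_k(x_k)]_+ . \tag{6}$$
The cost $\ell_k^0$ depends only on $(\eta_k,v_k)$. The rank condition gives $|v_k|\le C(|\eta_k|+|\eta_{k+1}|)$, so
$$\sum_k\delta^k(|\eta_k|^2+|v_k|^2)\le C\sum_k\delta^k\ell_k^0 . \tag{7}$$

Call a trajectory of (6) *admissible* if $\delta^{k/2}x_k\to0$. Let $W_k(x)$ be the infimum of the discounted cost over admissible trajectories from $x$ at time $k$. It is homogeneous of degree two. It also satisfies the Bellman equation, since admissibility depends only on the tail.

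**Lemma 2.** *We have $\beta V_k(x)\le W_k(x)\le C|x|^2$ and*
$$|W_k(x+d)-W_k(x)|\le C|d|\,(|x|+|d|). \tag{8}$$

*Proof.* The first stage gives the lower bound, and Assumption 2(ii) gives the upper bound.

Take an admissible trajectory from $x$ at time $0$ with cost $w$. Add to it the exponentially decaying trajectory $d_j$ from $d$ supplied by Assumption 2(ii). The sum is admissible, and stage $j$ changes by at most $C|d_j|(|\eta_j|+|v_j|+|d_j|)$. By (7) and Cauchy–Schwarz, the total change is at most $C|d|(\sqrt w+|d|)$. Let $w\downarrow W_0(x)$, and then exchange the roles of $x$ and $x+d$. ∎

Suppose now that $R_\delta<1$, and fix $q_1\in(\bar R,1)$. The generalized eigenspaces of the monodromy matrices give a periodic invariant splitting $\mathbb R^n=E_k^s\oplus E_k^u$. Write $x=x^s+x^u$, and let $\Phi$ be the transition matrix of $A_k$, which is invertible between the spaces $E_k^u$. For $j\ge k$,
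$$\|\Phi(j,k)|_{E_k^s}\|\le Cq_1^{j-k},\qquad \|\Phi(k,j)|_{E_j^u}\|\le C(\delta q_1)^{j-k}. \tag{9}$$
Moreover $E_k^u\subset\{\eta=0\}$, because orbits in $E^u$ tend to zero backward in time and $V$ never increases along them.

By (7) and (9), every trajectory of (6) with finite cost satisfies
$$x_j^u=\Phi(j,0)\zeta-\sum_{l\ge j}\Phi(j,l+1)(B_lv_l)^u \tag{10}$$
for some $\zeta\in E_0^u$, and both the sum and $x_j^s$ are $o(\delta^{-j/2})$. So either $\zeta=0$ and the trajectory is admissible, or $\delta^{j/2}|x_j^u|\to\infty$. In the admissible case, Cauchy–Schwarz in (10) together with (7) yields
$$|x^u|\le C\,W_k(x)^{1/2}. \tag{11}$$

Call a finite or infinite trajectory of (6) *greedy* if $W_k(x_k)=\ell_k^0+\delta W_{k+1}(x_{k+1})$ at every step. The next lemma is the exchange argument.

**Lemma 3.** *If $R_\delta<1$ and $q\in(\bar R,1)$, there is $C$ such that every greedy trajectory satisfies $|x_k|\le Cq^k|x_0|$.*

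*Proof.* Take $q_1\in(\bar R,q)$ and write $w_k=W_k(x_k)$. Fix $k$, and let $p_j=\Phi(j,k)x_k^u$ for $0\le j\le k$. Then $x_j-p_j$ is a trajectory with the same inputs, outputs and stage costs as $x_j$, and it ends at $x_k^s$.

Continue it with $v=0$. The continuation is admissible and pays no decrease penalty, so it costs at most $\kappa V_k(x_k)$, where $\kappa=\beta/(1-\delta(1-\alpha))$. Hence
$$W_0(x_0-p_0)\le w_0-\delta^kw_k+\delta^k\kappa V_k(x_k).$$
By (9) and (11), $|p_0|\le C(\delta q_1)^k\sqrt{w_k}$. Since $\delta^kw_k\le w_0\le C|x_0|^2$, we also have $|p_0|\le C|x_0|$. Thus (8) gives $W_0(x_0-p_0)\ge w_0-C|p_0||x_0|$. Combining these bounds and dividing by $\delta^k$,
$$w_k\le\kappa V_k(x_k)+Cq_1^k|x_0|\sqrt{w_k}.$$

For any $\theta>0$, Young's inequality turns this into $(1-\theta)w_k\le\kappa V_k(x_k)+C_\theta q_1^{2k}|x_0|^2$. Greediness gives $\delta w_{k+1}\le w_k-\beta V_k(x_k)$. As $\beta/\kappa=1-\delta(1-\alpha)\le1$, it follows that
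$$w_{k+1}\le(1-\alpha+\theta/\delta)\,w_k+C_\theta q_1^{2k}|x_0|^2 .$$
Choose $\theta$ with $1-\alpha+\theta/\delta<q_1^2$. Then $w_k\le Cq_1^{2k}|x_0|^2$.

Consequently $\eta_k$, $v_k$ and $x_k^u$ are $O(q_1^k|x_0|)$. By (9), $|x_k^s|\le C(k+1)q_1^k|x_0|\le Cq^k|x_0|$. ∎

Admissibility is a growth constraint that the RL problem does not impose. The next lemma shows that termination enforces it.

**Lemma 4.** *Let $s_i\downarrow0$, $\varepsilon_i\to0$ and $y^i\to y$, and let $J^i$ be the value function of an $\varepsilon_i$-perturbation. Then*
$$\limsup_i\,s_i^{-2}J_0^i(s_iy^i)\le W_0(y).$$
*If condition (c) holds, then $s_i^{-2}J_0^i(s_iy^i)\to W_0(y)$.*

*Proof.* We use the following consequence of differentiability. If $x^i/s_i$ and $v^i/s_i$ converge, then the successor state divided by $s_i$ and the stage cost divided by $s_i^2$ converge to their counterparts in (6).

*Upper bound.* Take an admissible trajectory $(y_j,v_j)$ from $y$, and apply $u_j=\mu_j(x_j)+s_iv_j$ for $j<T$. By Lemma 1, the limsup is at most $\sum_{j<T}\delta^j\ell_j^0+C\delta^T|y_T|^2$. Let $T\to\infty$ and take the infimum.

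*Lower bound.* Pass to a subsequence that realizes the liminf, and take trajectories $(x_j^i,u_j^i)$ within $s_i^3$ of the optimal cost. Their cost-to-go at time $j$ is at most $C\delta^{-j}s_i^2$. By Lemma 1,
$$|v_j^i|\le C\big(\delta^{-j/2}s_i+\varepsilon_i|x_j^i|\big)\quad\text{while }|x_j^i|\le r_0. \tag{12}$$
By induction, $(x_j^i,v_j^i)/s_i$ is bounded for each $j$. A diagonal subsequence converges to a trajectory $(y_j,v_j)$ of (6), whose cost is at most the liminf by Fatou's lemma. It suffices to show that this trajectory is admissible.

Suppose it is not. By (10), $\delta^{j/2}|y_j^u|\to\infty$ and $\delta^{j/2}y_j^s\to0$. By (9), there are $\theta>0$ and periodic norms $\|x\|=\max\{\|x^s\|,\|x^u\|\}$ in which $A_j$ contracts $E_j^s$ by the factor $1-2\theta$ and expands $E_j^u$ by at least $\delta^{-1}+2\theta$. By (12), for small $r>0$ and large $i$,
$$\|x_{j+1}^i-A_jx_j^i\|\le\theta\|x_j^i\|+C_1\delta^{-j/2}s_i\quad\text{while }\|x_j^i\|\le r.$$
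There is a fixed time $T$ such that, for all large $i$, the inequalities
$$\|(x_j^i)^u\|\ge\|(x_j^i)^s\|,\qquad \theta\|x_j^i\|\ge C_1\delta^{-j/2}s_i$$
hold at $j=T$. While they hold and $\|x_j^i\|\le r$, the error above is at most $2\theta\|x_j^i\|$. They therefore hold again at $j+1$, and
$$\delta^{-1}\|x_j^i\|\le\|x_{j+1}^i\|\le C\|x_j^i\|.$$

So there is a first time $t_i$ with $\|x_{t_i}^i\|>r$. It satisfies $t_i\to\infty$ and $\delta^{-t_i}s_i\le C$. For each fixed $l\in\mathbb Z$, the cost-to-go at time $t_i+l$ is thus at most $C\delta^{-l}s_i\to0$. Since $K>0$, the episode has not terminated by that time when $i$ is large, and $\eta^i_{t_i+l}\to0$.

Pass to a subsequence on which $t_i$ is constant modulo $N$ and every $(x^i_{t_i+l},u^i_{t_i+l})$ converges. The limit $\bar x_l$ is a two-sided trajectory of (1) in $\mathcal X$ with zero outputs. It has $\|\bar x_0\|\ge r$, and $\|\bar x_{-l}\|\le C\delta^l$ for $l\ge0$. This contradicts the falling condition. ∎

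**Lemma 5.** *Suppose (c) holds and let $q\in(\bar R,1)$. There are $\varepsilon,r,M>0$ with the following property. Take any $\varepsilon$-perturbation, any $e\in[0,r]$, and any finite or infinite sequence with $|x_0|\le r$, $u_k\in\mathcal U$ and*
$$|x_{k+1}-\tilde F_k(x_k,u_k)|\le\varepsilon|x_k|+e,\qquad Q_k(x_k,u_k)-J_k^*(x_k)\le(\varepsilon|x_k|+e)^2. \tag{13}$$
*Then $|x_k|\le M(q^k|x_0|+e)$.*

*Proof.* Apply Lemma 3 with a rate $q'<q$, and let $M'$ be its constant. Fix a multiple $T$ of $N$ with $M'(q')^T<q^T$. We claim that for small $\varepsilon$, the conditions $0<s\le\varepsilon$, $|x_0|\le s$ and $e\le\varepsilon s$ imply
$$|x_k|\le Cs\quad(k\le T),\qquad |x_T|\le q^Ts .$$

Lemma 1 and (13) give $|u_k|+|x_{k+1}|\le C(|x_k|+s)$, which proves the first bound. If the second fails for a sequence $\varepsilon_i\to0$, divide the counterexamples by $s_i$ and extract a limit $(y_k,v_k)$. This is a trajectory of (6) with $|y_0|\le1$ and $|y_T|\ge q^T$. By Lemma 4 and (13) it is greedy, which contradicts the choice of $T$.

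Now set $r=\varepsilon^2$, and apply the claim on the $j$th block of length $T$ with $s=\max\{q^{jT}|x_0|,e/\varepsilon\}$. This proves the lemma for $e>0$. The case $e=0$ follows by letting $e\downarrow0$. ∎

Because finite sequences are allowed, (13) only has to be verified in a fixed neighborhood of the origin. If $x_0$ and $e$ are small, the state stays there by induction.

*Proof of Theorem 1.* **(c) implies (b).** Optimal trajectories satisfy $Q_k=J_k^*$, so Lemma 5 gives (4) for every $q\in(\bar R,1)$. For existence, note that a trajectory within $\delta^Te^2$ of the optimal cost satisfies (13) up to time $T$, and so stays near the origin until then. Let $T\to\infty$ and $e\to0$. A diagonal limit never terminates, and it is optimal by Fatou's lemma.

**(b) implies (a)** is immediate.

**(a) implies the falling condition.** Let $\bar x$ be a trajectory as in Definition 1. It has zero cost, so $J_j^*(\bar x_j)=0$. By Lemma 1, any zero cost trajectory uses $u=\mu_k(x)$ while $|x|\le r_0$. For very negative $j$, the optimal trajectory from $\bar x_j$ given by (a) therefore coincides with $\bar x$. Thus $|\bar x_k|\le M|\bar x_j|$ for $k\ge j$. Letting $j\to-\infty$ gives $\bar x\equiv0$.

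**(a) implies $q\ge R_\delta$.** Suppose instead that some rate satisfies $q<\nu$ and $\delta\nu q<1$. A nonzero real or imaginary part of a corresponding eigenvector gives $d\in\{\eta=0\}$ whose orbit $d_k=\Phi(k,0)d$ satisfies $c\nu^k\le|d_k|\le C\nu^k$.

Take the optimal trajectories from $s_id$ given by (a), with $s_i\downarrow0$. Divide by $s_i$ and extract a limit $(y_k,v_k)$, using Lemma 1 to bound the inputs. The limit satisfies $|y_k|\le Cq^k$, so it is admissible. By Fatou's lemma and the upper bound in Lemma 4, its cost is $W_0(d)$.

For $t>0$, the trajectory $y_k+td_k$ starts at $(1+t)d$ and has the same stage costs as $y_k$. The Bellman equation and (8) give
$$(1+t)^2W_0(d)\le\sum_{j<k}\delta^j\ell_j^0+\delta^kW_k(y_k+td_k)\le W_0(d)+C\delta^kt\nu^k(q^k+t\nu^k).$$
Subtract $W_0(d)$, divide by $t$ and let $t\downarrow0$. This yields $2W_0(d)\le C(\delta\nu q)^k$ for every $k$, so $W_0(d)=0$. By (7), $v_k\equiv0$ and $y_k=d_k$, which contradicts $q<\nu$.

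Hence $R_\delta\le q<1$, and (a) implies (c). ∎

As an example, take the cart-pole with the cart acceleration as input:
$$\ddot p=u,\qquad \ddot\vartheta=\omega^2\sin\vartheta-(u/l)\cos\vartheta .$$
Hold $u$ over samples of length $h$, and let $\mathcal X\subset\{|\vartheta|\le\pi/2\}$ with $\vartheta\in\mathbb R$. Let $V$ be a quadratic CLF for the sampled double integrator $\eta=(p,\dot p)$, so that the stage cost ignores the pole.

Assumptions 1 and 2 hold, and the rates are $e^{\pm\omega h}$. A free pendulum that departs from upright tends to $\vartheta=\pm2\pi$, so the falling condition holds. The optimal policy therefore stabilizes both cart and pole, locally and exponentially, if and only if $\delta>e^{-\omega h}$. No CLF-QP built on the same $V$ does so.

### B. Robustness

Throughout this subsection, suppose that Assumptions 1 and 2 and condition (c) hold, and fix $q\in(\bar R,1)$.

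Lemma 5 gives local exponential input-to-state stability with respect to disturbances and suboptimality. It also covers policies optimized on a slightly perturbed plant, for which $V$ need not be a CLF and $\{\eta=0\}$ need not be invariant. It has two further consequences.

**Corollary 1.** *Add $w|u|^2$ to the stage cost. For all sufficiently small $w\ge0$, every optimal trajectory that starts near the origin satisfies (4).*

*Proof.* Let $J^w$ be the new value function. By Theorem 1 and Lemma 1, an optimal trajectory of the original problem from a small $x$ has inputs bounded by $C|x|$. Hence $J_k^w(x)\le J_k^*(x)+Cw|x|^2$. An input that is optimal for the new problem satisfies $Q_k(x,u)\le J_k^w(x)$. So (13) holds with $e=0$ once $Cw\le\varepsilon^2$. ∎

In practice a stochastic policy is trained and its mean is deployed. A *Gaussian policy* applies
$$u_k=\operatorname{proj}_{\mathcal U}\big(\pi_k(x_k)+\sigma\xi_k\big),$$
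where the $\pi_k$ are measurable and the $\xi_k$ are independent standard normal vectors.

**Corollary 2.** *Suppose that, from every time and every state in a fixed neighborhood of the origin, the expected cost of $\pi$ is within $e^2$ of the infimum over Gaussian policies with the same $\sigma$. If $|x_0|$, $\sigma$ and $e$ are small, then the deployed controller $u_k=\operatorname{proj}_{\mathcal U}\pi_k(x_k)$ gives*
$$|x_k|\le M(q^k|x_0|+\sigma+e),$$
*with $M$ independent of $\pi$, $\sigma$ and $e$.*

*Proof.* Let $(x_j^*,u_j^*)$ be an optimal noise-free trajectory from a small $x$. Consider the Gaussian policy with mean $u_j^*+\Gamma_j(x_j-x_j^*)$. Near the origin its noise-free tracking error contracts in suitable periodic norms. So for a fixed small $r_1$ and $S_j=C\sigma\sum_{l\le j}|\xi_l|$, the tracking errors up to time $j+1$ are at most $S_j$ on the event $\{S_j\le r_1\}$.

On this event, stage $j$ exceeds its nominal cost by at most $CS_j(|x|+S_j)$. Off this event, the stage or terminal cost charged at time $j$ is bounded, and hence is at most $CS_j^2$. Since $\mathbb ES_j^2\le C(j+1)^2\sigma^2$, summation shows that the expected cost of $\pi$ is at most
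$$J_0^*(x)+b,\qquad b=C(\sigma|x|+\sigma^2)+e^2 .$$

Conditional on the first input $u$, the expected cost of $\pi$ is at least $Q_0(x,u)\ge J_0^*(x)$. The event $\{|\xi_0|^2\le2m\}$ has probability at least $1/2$. So some input $u$ within $\sqrt{2m}\,\sigma$ of the deployed input $\bar u$ satisfies
$$Q_0(x,u)-J_0^*(x)\le2b\le\big(\varepsilon|x|+C(\sigma+e)\big)^2 .$$
By Lemma 1, $u$ is small, and so $|F_0(x,\bar u)-F_0(x,u)|\le C\sigma$. The same argument applies at every time. The deployed states thus satisfy (13) with error level $C(\sigma+e)$, and Lemma 5 applies. ∎

### C. Hybrid Walking Gaits

We now apply Theorem 1 in the setting of [1], [2]. Consider a smooth hybrid system with a periodic orbit $\mathcal O\subset\{\eta=0\}$ for $u=0$, of period $T_{\mathcal O}$ and with one transversal impact. Assume the following near $\mathcal O$.

1. The output errors $\eta$ are part of a coordinate system. Between impacts they obey $\dot\eta=A_\eta\eta+B_\eta u$, where $B_\eta$ has full column rank.
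2. The function $V=\eta^TP\eta$, with $P\succ0$, satisfies $\dot V\le-\gamma V$ when $u=0$, for some $\gamma>0$.
3. The impact multiplies $V$ by at most $c_\Delta$, where $c_\Delta e^{-\gamma T_{\mathcal O}}<1$. In particular, $\{\eta=0\}$ is hybrid invariant.

Cut the orbit by $N$ transversal sections, one of which is the guard, and hold $u$ constant between sections. In coordinates $(\eta,z)$ centered on the orbit, the maps from section to section form a system (1) for small $\mathcal X$ and $\mathcal U$.

Near the origin $V(F_k(x,0))\le a_kV(x)$, with constants $a_k>0$ whose product over a period is less than one. Set
$$1-\alpha=(a_0\cdots a_{N-1})^{1/N},\qquad P_0=P,\qquad P_{k+1}=\frac{1-\alpha}{a_k}P_k .$$
Use these periodic matrices in (2), with $0<\lambda\le\alpha$, and discount by $\delta$ at each section.

**Corollary 3.** *Suppose the linearized section maps are stabilizable and $\mathcal X,\mathcal U$ are sufficiently small. Then optimal policies render $\mathcal O$ locally exponentially stable if and only if the linearized Poincaré map of the hybrid zero dynamics has no eigenvalue $s$ with*
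$$1\le|s|\le\delta^{-N}.$$

*Proof.* Assumption 1 holds with $\mu_k=0$. From $x=0$, the output at the next section is $A_\eta^{-1}(e^{A_\eta t}-I)B_\eta u$, where $t>0$ is the transit time. Since $A_\eta$ is Hurwitz, the matrix multiplying $u$ has full column rank. This gives Assumption 2(i), and necessity follows from Theorem 1.

Conversely, if the annulus contains no eigenvalue, the zero dynamics are hyperbolic. By (5), trajectories in a small $\mathcal X$ with $\eta\equiv0$ follow the zero dynamics. A hyperbolic fixed point is the only complete orbit in a small neighborhood of itself, so the falling condition holds. Theorem 1 gives (4) on the sections. Lemma 1 gives $|u_k|\le C|x_k|$, so the distance to $\mathcal O$ between sections is $O(|x_k|)$. ∎

## IV. Stability Far from the Target

The exchange argument also works without linearization, at a fixed discount factor, when the internal dynamics are hyperbolic throughout $\mathcal X$. We express hyperbolicity in the cross form of [17].

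**Assumption 3.** We have $N=1$, and the dynamics form a Lipschitz, $C^1$ cascade
$$\eta_+=f(\eta,u),\qquad z_+=g(\eta,z,u)$$
on $\mathcal X=\mathcal H\times\mathcal Z$. The set $\mathcal H$ is a sublevel set of $V$, on which (3) holds with a feedback $\mu(\eta)\in\mathcal U$. The set $\mathcal Z=\mathcal Z^s\times\mathcal Z^u$ has coordinates $z=(z^s,z^u)$, where $\dim z^u\ge1$ and $z^s$ may be absent.

There are Lipschitz maps $G^s,G^u$ from $\mathcal Z\times\mathcal H\times\mathcal U$ into the interiors of $\mathcal Z^s,\mathcal Z^u$ such that, for $z,z_+\in\mathcal Z$,
$$z_+=g(\eta,z,u)\iff z_+^s=G^s(z^s,z_+^u,\eta,u)\ \text{ and }\ z^u=G^u(z^s,z_+^u,\eta,u).$$
Their Lipschitz constants in $(z^s,z_+^u)$, for the maximum of the two norms, are $\theta<1$ and $\Lambda^{-1}<1$ respectively.

Let $\mathcal C$ be the *viable set*, consisting of the states from which termination can be avoided forever. Call a trajectory *regular* if there is a window $i\le k\le j$ on which its states and inputs are interior and the derivative of $x_j$ with respect to $(u_i,\dots,u_{j-1})$ is onto.

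Put $\bar J=\max\ell/(1-\delta)$. If $K\ge\bar J$, no continuation costs more than termination. The cost is then lower semicontinuous in the input sequence, so optimal trajectories exist from every state.

**Theorem 2.** *Suppose Assumptions 1–3 hold and $\delta\Lambda>1$.*

*(a) Every regular optimal trajectory that does not terminate converges exponentially to the origin.*

*(b) Let $\mathcal B_K$ be the set of states from which all optimal trajectories avoid termination and converge exponentially. There is $C$, independent of $K$, such that for large $K$ every point of $\mathcal C$ lies within $C/K$ of $\mathcal B_K$.*

*(c) If in addition $f,g$ are linear and $\mathcal Z$ is convex, then for large $K$ the set $\mathcal B_K$ contains every point of $\mathcal C$ at distance at least $C/K$ from $\partial\mathcal C$.*

The proof needs a standard shadowing property. Let $D=\operatorname{diam}\mathcal Z^u$.

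**Lemma 6.** *Fix $z_0^s\in\mathcal Z^s$ and a sequence $(\eta_k,u_k)$ in $\mathcal H\times\mathcal U$.*

*(i) Exactly one $z_0^u$ keeps $z_k$ in $\mathcal Z$ for all $k\ge0$.*

*(ii) Any two values of $z_0^u$ that keep $z_j$ in $\mathcal Z$ for $j\le k$ differ by at most $D\Lambda^{-k}$.*

*(iii) If $(\eta_k,u_k)\to0$ exponentially, so does the solution in (i).*

*Proof.* The cross form equations are a fixed point equation for the sequence $(z_{k+1}^s,z_k^u)_{k\ge0}$. The associated map contracts the supremum norm by $\theta'=\max\{\theta,\Lambda^{-1}\}$, which gives (i).

For (ii), let $a_j,b_j$ be the distances between the $z^s$ and the $z^u$ components of two solutions. If $a_j\le b_j$, then $b_j\le\Lambda^{-1}\max\{b_j,b_{j+1}\}$. Hence $b_j\le\Lambda^{-1}b_{j+1}$ and $a_{j+1}\le\theta b_{j+1}$. Induction from $a_0=0$ gives $b_0\le\Lambda^{-k}b_k$.

For (iii), put $m_k=\sup_{j\ge k}\max\{|z_j^s|,|z_{j+1}^u|\}$. Since $G^s$ and $G^u$ vanish at zero,
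$$m_k\le\theta'm_{k-1}+C\sup_{j\ge k-1}(|\eta_j|+|u_j|),$$
and the claim follows. ∎

*Proof of Theorem 2.* Let $J^\infty$ be the least cost among trajectories that never terminate. These trajectories form a compact set in the product topology, on which the cost is continuous. So $\mathcal C$ is compact, $J^\infty$ is lower semicontinuous on it, and $J^*\le J^\infty\le\bar J$ there. Call $x\in\mathcal C$ *$L$-calm* if
$$J^\infty(y)\ge J^\infty(x)-L|y-x|\qquad\forall y\in\mathcal C .$$

*Exchange.* Take an optimal trajectory from an $L$-calm state $x_0$, with cost-to-go $c_k$, and fix $k<\tau$. Apply its first $k$ inputs and then $\mu$. By Lemma 6, this input sequence avoids termination from a state $y$ that differs from $x_0$ only in $z^u$, with $|y-x_0|\le D\Lambda^{-k}$. The first $k$ stage costs are unchanged. Writing $J_\mu(\eta)\le\bar J$ for the sum of discounted stage costs under $\mu$, we get
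$$c_0-LD\Lambda^{-k}\le J^\infty(y)\le c_0-\delta^kc_k+\delta^kJ_\mu(\eta_k).$$
Therefore
$$c_k\le J_\mu(\eta_k)+LD(\delta\Lambda)^{-k}. \tag{14}$$
If the trajectory terminates, then $c_{\tau-1}\ge\delta K$. So (14) rules out termination whenever $\delta K>\bar J+LD$.

*Convergence.* Suppose the trajectory does not terminate. Let $a$ be the supremum of $\phi((1-\alpha)s)/\phi(s)$ over the positive values $s$ of $V$ on $\mathcal H$. The assumptions on $\phi$ give $a<1$, and $J_\mu\le\phi(V)/(1-\delta a)$. Together with (14),
$$\delta c_{k+1}\le c_k-\phi(V(x_k))\le\delta a\,c_k+LD(\delta\Lambda)^{-k}.$$
Thus $c_k$ and $\eta_k$ decay exponentially. So does $u_k$, by (5) and because $f,\mu$ do not depend on $z$. Lemma 6(iii) gives the same for $z_k$.

It remains to find calm states.

(a) By the implicit function theorem, every $y$ near $x_j$ can be reached from $x_i$ by changing the inputs on the window by $O(|y-x_j|)$. Optimality gives $J^*(y)\ge J^*(x_j)-L|y-x_j|$ near $x_j$. This holds for all $y$ after increasing $L$, since $J^*$ is bounded. As $J^\infty\ge J^*$ with equality at $x_j$, that state is calm. Apply the argument above from time $j$.

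(b) Let $K>2\bar J/\delta$ and $L=\delta K/(2D)$, so that every $L$-calm state belongs to $\mathcal B_K$. Given $x'\in\mathcal C$, minimize $J^\infty(x)+L|x-x'|$ over $\mathcal C$, as in Ekeland's principle [18]. A minimizer is $L$-calm by the triangle inequality, and it lies within $\bar J/L$ of $x'$.

(c) Suppose the closed ball of radius $r$ about $x$ lies in $\mathcal C$. For $y\in\mathcal C$, write $x=(1-t)y+ty'$ with $y'$ in this ball and $0\le t\le\min\{1,|x-y|/r\}$. The same convex combination of nonterminating trajectories from $y$ and $y'$ does not terminate. Since $\ell$ is Lipschitz, $J^\infty(x)\le J^\infty(y)+Ct$. Thus $x$ is $(C/r)$-calm, and it lies in $\mathcal B_K$ once $C/r\le L$. ∎

When the expansion is slower than the discounting, the failure can be much worse than a loss of exponential convergence.

**Theorem 3.** *Suppose Assumption 3 holds with $f(\eta,u)=u$, and that $g$ is $\bar\Lambda$-Lipschitz in $z$ for some norm, with $1<\bar\Lambda<1/\delta$. Then for every finite $K$ and almost every $x_0\in\mathcal X$, every optimal trajectory terminates.*

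*Proof.* Take an optimal trajectory that does not terminate, and multiply all of its inputs by $1-t$ for small $t>0$. The outputs stay in $\mathcal H$, and no stage cost increases. If some $u_j\ne0$, the total stage cost drops by at least $ct$, because $\phi'>0$.

For $k\ge1$, the original $z_k$ lies in the product of the ranges of $G^s$ and $G^u$, which is a compact subset of the interior of $\mathcal Z$. The new trajectory differs from it by at most $Ct\bar\Lambda^k$. Its termination time therefore satisfies $t\bar\Lambda^\tau\ge c$, and the discounted penalty is at most $CKt^b$, where
$$b=\frac{\log(1/\delta)}{\log\bar\Lambda}>1 .$$
For small $t$ the saving exceeds the penalty. Optimality thus forces $u_k\equiv0$.

The states from which the zero input avoids termination form a closed set. By Lemma 6(i), it contains one value of $z^u$ for each $(\eta,z^s)$, so it has measure zero by Fubini's theorem. ∎

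The two theorems meet on the linear inverted pendulum model of a humanoid. Let $z$ be the capture point [19], and let $\eta$ be the center of pressure, commanded one sample ahead:
$$\eta_+=u,\qquad z_+=e^{\omega h}z-(e^{\omega h}-1)\eta .$$
Take $V=\eta^2$, $\mathcal H=\mathcal U=[-p,p]$ and $\mathcal Z=[-p',p']$ with $p'>p$. Assumptions 1–3 hold with $\Lambda=\bar\Lambda=e^{\omega h}$.

- If $\delta>e^{-\omega h}$, optimal policies converge exponentially from any given compact subset of the interior of the viable set, once $K$ is large enough.
- If $\delta<e^{-\omega h}$, optimal policies fall from almost every state, for every finite $K$.

For a center of mass height of $0.7$ m and control at $50$ Hz, the threshold is $\delta\approx0.928$.

## V. Conclusion and Future Work

Under Assumptions 1 and 2, we characterized when an output CLF reward with episode termination makes optimal policies locally exponentially stabilizing. Given the falling condition, the only obstruction is a zero dynamics rate in $[1,1/\delta]$. This identifies a class of systems on which optimal CLF-RL policies succeed while every CLF-QP built on the same outputs fails. It also gives a design rule: discount the future more slowly than the slowest unstable internal mode grows.

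Several questions remain. The results concern optimal and near-optimal policies, and do not show that a training algorithm finds them. Corollary 3 uses hybrid invariance and phase-triggered updates, so it does not cover the impact time mismatch created by a clock-based reference. The nonlocal results need a hyperbolic cascade, and for nonlinear cascades we have not shown that $\mathcal B_K$ fills the viable set in measure as $K$ grows.

## References

[1] E. R. Westervelt, J. W. Grizzle, and D. E. Koditschek, "Hybrid zero dynamics of planar biped walkers," *IEEE Trans. Autom. Control*, 2003.

[2] A. D. Ames, K. Galloway, K. Sreenath, and J. W. Grizzle, "Rapidly exponentially stabilizing control Lyapunov functions and hybrid zero dynamics," *IEEE Trans. Autom. Control*, 2014.

[3] C. Chevallereau, J. W. Grizzle, and C.-L. Shih, "Asymptotically stable walking of a five-link underactuated 3-D bipedal robot," *IEEE Trans. Robotics*, 2009.

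[4] K. Li, Z. Olkin, Y. Yue, and A. D. Ames, "CLF-RL: Control Lyapunov function guided reinforcement learning," arXiv:2508.09354.

[5] Z. Olkin, W. D. Compton, and A. D. Ames, "Stability of control Lyapunov function guided reinforcement learning," arXiv:2605.01978.

[6] V. Gaitsgory, L. Grüne, and N. Thatcher, "Stabilization with discounted optimal control," *Systems & Control Letters*, 2015.

[7] R. Postoyan, L. Buşoniu, D. Nešić, and J. Daafouz, "Stability analysis of discrete-time infinite-horizon optimal control with discounted cost," *IEEE Trans. Autom. Control*, 2017.

[8] V. Gaitsgory, L. Grüne, M. Höger, C. M. Kellett, and S. R. Weller, "Stabilization of strictly dissipative discrete time systems with discounted optimal control," *Automatica*, 2018.

[9] T. Westenbroek, F. Castañeda, A. Agrawal, S. Sastry, and K. Sreenath, "Lyapunov design for robust and efficient robotic reinforcement learning," arXiv:2208.06721.

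[10] H. Kwakernaak and R. Sivan, *Linear Optimal Control Systems*. Wiley, 1972.

[11] M. M. Seron, J. H. Braslavsky, P. V. Kokotović, and D. Q. Mayne, "Feedback limitations in nonlinear systems: From Bode integrals to cheap control," *IEEE Trans. Autom. Control*, 1999.

[12] D. P. Bertsekas, "Stable optimal control and semicontractive dynamic programming," arXiv:1712.06659.

[13] T. Westenbroek, A. Siththaranjan, M. Sarwari, C. J. Tomlin, and S. S. Sastry, "On the computational consequences of cost function design in nonlinear optimal control," arXiv:2204.01986.

[14] L. Grüne and R. Guglielmi, "Turnpike properties and strict dissipativity for discrete time linear quadratic optimal control problems," *SIAM J. Control Optim.*, 2018.

[15] F. P. Ramsey, "A mathematical theory of saving," *Economic Journal*, 1928.

[16] S. Devasia, D. Chen, and B. Paden, "Nonlinear inversion-based output tracking," *IEEE Trans. Autom. Control*, 1996.

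[17] L. P. Shilnikov, A. L. Shilnikov, D. V. Turaev, and L. O. Chua, *Methods of Qualitative Theory in Nonlinear Dynamics, Part I*. World Scientific, 1998.

[18] I. Ekeland, "On the variational principle," *J. Math. Anal. Appl.*, 1974.

[19] J. Pratt, J. Carff, S. Drakunov, and A. Goswami, "Capture point: A step toward humanoid push recovery," in *Proc. IEEE-RAS Int. Conf. Humanoid Robots*, 2006.
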